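# Coevolutionary Dynamics: How Many Strategies Can a Finite Population Sustain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicator dynamics allows any number of strategies to coexist, whereas finite populations lose strategies by random drift. Here we bound the number of survivors for all games at once. We consider a fixed number of well-mixed populations of equal size $N$, without mutation, under birth-death processes with bounded rates and nondegenerate noise. After $t\ge2$ generations, the mean number of strategies is $O(1+\sqrt{\kappa N}+(N/t)\ln t)$, where $\kappa$ bounds the rate at which selection contracts phase-space volume. For matrix games with payoffs in $[0,1]$ and selection strength $w\le 1/2$, the square-root term is $O(\sqrt{wN})$ under both the Moran process and the local update. In asymmetric conflicts it drops to $O(w\sqrt N)$ for the Moran process. It vanishes for the local update, which then fixates in mean time $O(N\ln\ln N)$ however many strategies compete. If payoffs may be nonlinear and time dependent, this last order is attained, and both square roots are attained up to logarithmic factors.

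---

Frequency dependent selection is a standard explanation for the coexistence of competing types. In infinite populations it places no limit on diversity. Suitable payoffs let arbitrarily many strategies persist, through an advantage of rarity or through cyclic dominance [1,2]. A finite population without mutation, however, can only lose strategies. Under neutral drift, Kingman's coalescent [3] leaves about $2N/t$ of $N$ initial types after $t$ generations, for $1\ll t\ll N$. How much can selection add to this number?

Traulsen, Claussen, and Hauert [4] found that coexistence depends on the microscopic process. They derived the adjusted replicator dynamics from the frequency dependent Moran process [5], and the standard replicator dynamics from a local update rule. In their simulations of the Battle of the Sexes, only the Moran process stabilized the mixed equilibrium, and only above a critical population size $N_c$. They later extended the diffusion approximation to many strategies [6]. For the Battle of the Sexes, Claussen [7] averaged the one-step drift over phase space. He showed that smooth pairwise comparison rules give the neutral average, and estimated $N_c\approx25/w^2$ for the Moran process.

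Extinction times of order $N$ have been obtained for conservative cyclic games with three to five strategies, by diffusion approximations and simulation [8]. Cascades of extinctions appear in simulated host–pathogen systems with many types [9]. The closest general theorem known to us is due to Czyzowicz *et al.* [10]. They treat pairwise contests with fixed winning probabilities and prove absorption in polynomial time, with an exponent that depends on the contest.

We show that a single quantity, the contraction rate of phase-space volume, limits diversity in every game. The bounds hold for the exact finite process, and their constants do not depend on the number of strategies. Two known ideas underlie the proofs. Standard replicator dynamics preserves a volume in asymmetric conflicts [1,11]. Diffusions with incompressible drift obey exit-time bounds that do not depend on the drift [12], and Nash's method [13] gives such estimates. The main difficulty here is to control an unbounded number of dimensions through a long sequence of extinctions.

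Consider $m$ populations of $N\ge4$ individuals each, with disjoint finite sets of strategies. Let $n_i$ be the number of individuals using strategy $i$, and let $x_i=n_i/N$. Write $i\sim j$ if $i\ne j$ belong to the same population. Time is continuous and measured in generations. For $i\sim j$, the state jumps from $n$ to $n+e_i-e_j$ at rate

$$\frac{n_in_j}{N}\,r_{ij}(t,n).\tag{1}$$

The coefficients $r_{ij}$ are defined on all states and are piecewise constant in $t$. We usually suppress $t$. Let $K(t)$ be the number of strategies present. The fixation time $T$ is the first time at which $K=m$.

We assume that, for some $0<\rho\le1$,

$$0\le r_{ij}\le1/\rho,\qquad r_{ij}(n)+r_{ji}(n+e_i-e_j)\ge\rho\quad\text{if }n_j\ge1.\tag{2}$$

Further, let $\kappa\ge0$ be such that, at all times and states,

$$\frac1N\sum_{i\sim j}n_in_j\big[r_{ij}(n-e_i+e_j)-r_{ij}(n)\big]\le\kappa.\tag{3}$$

The sum runs over ordered pairs of strategies that are present. If $r_{ij}$ is a smooth function of $x$, the left side tends to $\sum x_ix_j(\partial_j-\partial_i)r_{ij}$ as $N\to\infty$. This is the rate at which the deterministic dynamics contracts the volume $dx/\prod_i x_i$.

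**Theorem 1.** *Assume (2) and (3). There are $c,C>0$, depending only on $m$ and $\rho$, such that for every initial state and every integer $k$ with*

$$\max\big\{2m,\sqrt{4m\kappa N/\rho}\big\}\le k\le mN,$$

*we have*

$$\mathbb P\big(K(t)\ge k\big)\le\exp\Big(Ck\ln\frac{emN}{k}-\frac{ck^2t}{N}\Big).\tag{4}$$

*Consequently, for all $t\ge2$,*

$$\mathbb E K(t)\le C\Big(1+\sqrt{\kappa N}+\frac{N\ln t}{t}\Big).\tag{5}$$

Before proving this, we evaluate $\kappa$ for the processes of Ref. [4]. Let the payoffs $\pi_i(t,n)$ lie in $[0,1]$. Suppose that replacing one individual changes each payoff *in its own population* by at most $\gamma/N$, where $\gamma\le N/2$. Every matrix game with entries in $[0,1]$ admits $\gamma=2$. (If self interactions are excluded, truncate the payoffs of absent strategies to $[0,1]$.) In an asymmetric conflict, payoffs depend only on the other populations and possibly on time, so $\gamma=0$.

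The local update has $r_{ij}=\frac12+\frac w2(\pi_i-\pi_j)$ with $0<w\le1$. One replacement in the same population changes $r_{ij}$ by at most $w\gamma/N$. Hence we may take

$$\rho=\tfrac12,\qquad \kappa=mw\gamma,\tag{6}$$

and $\rho=1$ if $\gamma=0$.

The Moran process has $r_{ij}=\varphi_i/\bar\varphi$, where $\varphi_i=1-w+w\pi_i$ and a bar denotes the population mean. For this process we assume $w\le1/2$, so that $\varphi_i\in[\frac12,1]$. Put $\epsilon=(\varphi_i-\varphi_j)/N$. Then

$$r_{ij}(n-e_i+e_j)-r_{ij}(n)\le\frac{\varphi_i}{\bar\varphi-\epsilon}-\frac{\varphi_i}{\bar\varphi}+\frac{6w\gamma}N\le\frac{\varphi_i\epsilon}{\bar\varphi^2}+\frac{8w^2}{N^2}+\frac{6w\gamma}N .$$

In (3), the first term on the right sums to $\operatorname{Var}(\varphi)/\bar\varphi^2\le w^2$ in each population. Thus we may take

$$\rho=\tfrac12,\qquad\kappa=m(3w^2+6w\gamma).\tag{7}$$

The term $\sqrt{\kappa N}$ is therefore $O(\sqrt{wN})$ for every matrix game. In asymmetric conflicts it is $O(w\sqrt N)$ for the Moran process and zero for the local update. In particular, the Moran process needs $N$ of order at least $k^2/w^2$ to sustain $k\ge 2m$ strategies in any asymmetric conflict beyond the time allowed by (4). This matches the dependence of $N_c$ on $w$ estimated in Ref. [7].

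*Selection and drift can be separated exactly* in the master equation. In the proofs of Theorems 1 and 2 we use the time $s=t/N$, so that the rates are $n_in_jr_{ij}$. Fix a set $S$ of strategies, with $k_p\ge1$ of them in population $p$. Let $\Omega_S$ be the set of states in which exactly these strategies are present. Let $L_S$ be the generator killed on leaving $\Omega_S$. Functions on $\Omega_S$ are extended by zero. Inner products and norms use the weight

$$\mu(n)=N^m\prod_{i:\,n_i>0}\frac1{n_i}.$$

For an unordered pair $i\sim j$ in $S$, an $\{i,j\}$-*line* $\ell$ is a maximal subset of $\Omega_S$ on which all other counts are constant. Put $b=n_i+n_j$ and parametrize the line by $a=n_i\in\{1,\dots,b-1\}$. On the line, $\mu=\omega_\ell/[a(b-a)]$ with a constant $\omega_\ell$. With $f_0=f_b=0$, define

$$\mathcal E_\ell(f)=\frac{\omega_\ell}2\sum_{a=0}^{b-1}(f_{a+1}-f_a)^2,\qquad \mathcal E=\sum_\ell\mathcal E_\ell,\qquad\lambda_S=\sum_p\binom{k_p}2 .$$

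**Lemma 1.** *Under (2) and (3),*

$$-(f,L_Sf)\ge\rho\,\mathcal E(f)-\tfrac12\kappa N\|f\|^2,\qquad \mathcal E(f)\ge\lambda_S\|f\|^2 .$$

*Proof.* Write $\alpha_a=r_{ij}$ and $\beta_a=r_{ji}$ along a line, including its two end points. Since $\mu n_in_j=\omega_\ell$, the line contributes to $-(f,L_Sf)$ the amount

$$\begin{aligned}&\omega_\ell\sum_{a=1}^{b-1}f_a\big[\alpha_a(f_a-f_{a+1})+\beta_a(f_a-f_{a-1})\big]\\&\quad=\frac{\omega_\ell}2\sum_{a=0}^{b-1}(\alpha_a+\beta_{a+1})(f_{a+1}-f_a)^2-\frac{\omega_\ell}2\sum_{a=1}^{b-1}f_a^2\,(\alpha_{a-1}-\alpha_a+\beta_{a+1}-\beta_a).\end{aligned}$$

Sum over all lines. Applying (2) to the first term and (3) to the second gives the first inequality.

The function $\psi_a=a(b-a)$ has second difference $-2$. Therefore

$$\sum_{a=0}^{b-1}(f_{a+1}-f_a)^2-2\sum_{a=1}^{b-1}\frac{f_a^2}{\psi_a}=\sum_{a=1}^{b-2}\psi_a\psi_{a+1}\Big(\frac{f_{a+1}}{\psi_{a+1}}-\frac{f_a}{\psi_a}\Big)^2\ge0 .$$

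Thus $\mathcal E_\ell(f)\ge\sum_{n\in\ell}\mu f^2$. Every state lies on $\lambda_S$ lines, one for each pair, which gives the second inequality. ∎

Lemma 1 applies only until the first extinction. To pass through many extinctions at once, we give different weights to states with different numbers of strategies.

*Proof of Theorem 1.* Put $\Lambda=\ln(emN/k)\ge1$. Suppose first that the initial state $n^0$ has between $k$ and $2k$ strategies. Let $\Omega$ consist of the states that contain at least $k$ of these strategies and no others. Give $\Omega$ the weight

$$M(n)=\theta^{K(n)}\mu(n),\qquad\sqrt\theta=\frac{\rho^2k}{32mN}.$$

The generator killed on leaving $\Omega$ is $L=\bigoplus_SL_S+J$. Here $J(n,n')$ is the rate of a jump within $\Omega$ that eliminates a strategy.

For $|S|\ge k\ge2m$ we have $\lambda_S\ge(|S|^2/m-|S|)/2\ge k^2/(4m)$. By assumption, $\kappa N/2\le\rho k^2/(8m)$. Since $M$ is proportional to $\mu$ on each $\Omega_S$, Lemma 1 gives

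$$\Big(f,\bigoplus\nolimits_SL_Sf\Big)_M\le-\frac{\rho k^2}{8m}\|f\|_M^2 .$$

Strategy $j$ can be eliminated only when $n_j=1$, so $\sum_{n'}J(n,n')\le2kN/\rho$. Conversely, each predecessor of $n'$ has the form $n=n'-e_i+e_j$, with $n'_j=0$ and $n_i'\ge2$. For such a predecessor,

$$M(n)J(n,n')=\theta M(n')\,n_i'\,r_{ij}(n).$$

Hence $\sum_nM(n)J(n,n')\le\theta M(n')\,2kN/\rho$. The Cauchy–Schwarz inequality now yields

$$(f,Jf)_M\le\sqrt\theta\,\frac{2kN}\rho\|f\|_M^2=\frac{\rho k^2}{16m}\|f\|^2_M .$$

Thus $(f,Lf)_M\le-\sigma k^2\|f\|_M^2$ at all times, where $\sigma=\rho/(16m)$.

Apply this to the backward equation with terminal value $1$. The probability of remaining in $\Omega$ for time $s$ is at most

$$\big[M(\Omega)/M(n^0)\big]^{1/2}e^{-\sigma k^2s}.$$

Counting states and using the inequality of arithmetic and geometric means,

$$\frac{M(\Omega)}{M(n^0)}\le\binom{mN+2k}{2k}\,\theta^{-2k}\Big(\frac{mN}k\Big)^{2k}\le e^{Ck\Lambda}.$$

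The time needed to go from at most $2k$ strategies to fewer than $k$ is therefore stochastically at most $C\Lambda/k$ plus an exponential variable of rate $\sigma k^2$. This holds for every starting time and state.

For a general initial state, apply this bound successively at the levels $2^jk\le mN$, from the highest down. By the strong Markov property, the time until $K<k$ is stochastically at most

$$2C\Lambda/k+\sum_{j\ge0}Z_j,\tag{8}$$

where the $Z_j$ are independent exponential variables of rates $4^j\sigma k^2$. Since

$$\mathbb E\exp\Big(\tfrac12\sigma k^2\sum_j Z_j\Big)=\prod_{j\ge0}\big(1-\tfrac12 4^{-j}\big)^{-1}<3,$$

Markov's inequality gives (4).

Finally, let $t\ge2$ and suppose also that $k\ge C'N(\ln t)/t$, with $C'$ large. Then $\Lambda\le3\ln t$, and the right side of (4) is at most $e^{-k}$. Summing over $k$ proves (5). ∎

*Incompressible selection*, $\kappa=0$, includes every pairwise comparison rule in an asymmetric conflict, since $r_{ij}$ then does not depend on the composition of the population being updated. It also includes contests within one population with fixed winning probabilities, such as rock-paper-scissors and arbitrary tournaments. In these cases $\rho=1$ is admissible whenever $r_{ij}+r_{ji}=1$, as for the local update and the Fermi rule.

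**Theorem 2.** *Assume (2), and (3) with $\kappa=0$. Let $S$ be the set of strategies initially present, and let $d=|S|$. Suppose that $k\ge2$ of them belong to populations that are not yet fixed. With $A=200m^2$,*

$$\mathbb P(\text{no strategy is lost by time }t)\le\exp\Big[-\lambda_S\Big(\frac{\rho t}N-\frac Ak\Big)\Big].\tag{9}$$

*Moreover, with $C$ depending only on $m$ and $\rho$,*

$$\mathbb E\,T\le CN\big(1+\ln\min\{d,\ln N\}\big).\tag{10}$$

For neutral drift, $r_{ij}=1/2$, the product $\prod_{i\in S}n_i$ is a positive eigenfunction of $L_S$ with eigenvalue $-\lambda_S$. The decay rate in (9) for $\rho=1$ is thus exactly the neutral one. Under the local update, no asymmetric conflict has a smaller asymptotic extinction rate than neutral drift, at any population size. For the contests of Ref. [10] that satisfy (2), which excludes pairs of types that never interact, (10) gives $O(N^2\ln\ln N)$ expected encounters, uniformly in the number of types.

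The proof rests on a two-sided logarithmic Sobolev inequality whose constant does not depend on $k$ or $N$.

**Lemma 2.** *Let $k$ and $A$ be as in Theorem 2. If $\|f\|=1$ on $\Omega_S$, then $I(f)=\sum\mu f^2\ln f^2$ satisfies*

$$|I(f)|\le k\ln\big(A\,\mathcal E(f)/k^2\big).$$

*Proof.* A fixed population contributes a factor $1$ to $\mu$ and has no lines. We may therefore assume that all $k_p\ge2$. Let $\langle\cdot\rangle$ denote the mean under the probability distribution $q=\mu f^2$, and abbreviate $\mathcal E=\mathcal E(f)$.

We first bound $-I$. Hardy's inequality [14] states that $\sum_{a\ge1}f_a^2/a^2\le4\sum_{a\ge0}(f_{a+1}-f_a)^2$ when $f_0=0$. Applied from both ends of a line, it gives

$$\sum_{n\in\ell}q(n)\Big(\frac{n_j}{n_i}+\frac{n_i}{n_j}\Big)\le16\,\mathcal E_\ell .$$

Summing over lines, $\langle\sum_i(1/x_i-1)\rangle\le16\mathcal E$. In each population $\sum 1/x_i\ge k_p^2\ge2k_p$, so $\langle\sum_i1/x_i\rangle\le32\mathcal E$. By Jensen's inequality,

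$$-I=\Big\langle\ln\frac{\mu\prod_i(kx_i)}q\Big\rangle+\Big\langle\sum_i\ln\frac1{kx_i}\Big\rangle\le\ln\big(|\Omega_S|N^{m-k}k^k\big)+k\ln\frac{32\mathcal E}{k^2}.$$

Here $|\Omega_S|\le N^{k-m}/\prod_p(k_p-1)!\le N^{k-m}(2m)^k/k!$. Hence $-I\le k\ln(64em\,\mathcal E/k^2)$.

To bound $I$, let $H$ be the Shannon entropy of $q$. Let $H_{ij}$ be the conditional entropy of the state given its $\{i,j\}$-line, and let $\mathcal E_{ij}$ be the sum of $\mathcal E_\ell$ over these lines. Cauchy–Schwarz from both ends of a line gives

$$f_a^2\Big(\frac1a+\frac1{b-a}\Big)\le\sum_{a'}(f_{a'+1}-f_{a'})^2 .$$

Equivalently, $q(n)\le2\mathcal E_\ell/(n_i+n_j)$. By Jensen's inequality,

$$H_{ij}\ge\langle\ln(n_i+n_j)\rangle-\sum_\ell q(\ell)\ln\frac{2\mathcal E_\ell}{q(\ell)}\ge\langle\ln n_i\rangle-\ln(2\mathcal E_{ij}).$$

Order the strategies within each population, and use the partial sums of their counts as coordinates. Fixing all coordinates but one specifies a line for two consecutive strategies. The chain rule, together with the fact that conditioning lowers entropy, gives $H\ge\sum H_{ij}$, where the sum runs over consecutive pairs.

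Now average over all orderings. Within population $p$, the mean of $\mathcal E_{ij}$ is at most $\mathcal E/\binom{k_p}2\le4\mathcal E/k_p^2$. Thus

$$H\ge\sum_p(k_p-1)\Big[\frac1{k_p}\sum_{i\in p}\langle\ln n_i\rangle-\ln\frac{8\mathcal E}{k_p^2}\Big].$$

Insert this into $I=-H-m\ln N+\sum_i\langle\ln n_i\rangle$ and use $n_i\le N$. Lemma 1 gives $\mathcal E\ge k_p^2/4$, so each $\ln(8\mathcal E/k_p^2)$ is positive. We obtain

$$I\le\sum_pk_p\ln\frac{8\mathcal E}{k_p^2}\le k\ln\frac{8m^2\mathcal E}{k^2},$$

because $\sum_pk_p\ln(k/k_p)\le k\ln m$. ∎

*Proof of Theorem 2.* Fix the final time. Let $g_s$ be either of the following functions on $\Omega_S$:

- the density, with respect to $\mu$, of the killed process at time $s$;
- the probability of no loss during the last $s$ units of time, as a function of the state at the start of that interval.

In both cases Lemma 1 gives $\frac d{ds}\|g\|^2\le-2\rho\,\mathcal E(g)$.

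Put $y=\ln\|g\|^2$ and $f=g/\|g\|$. Then $I(f)=\langle\ln g^2\rangle-y$. In the first case $\sum\mu g\le1$. Jensen's inequality gives $\langle\ln(1/g)\rangle\le-y$, and so $I(f)\ge y$. In the second case $g\le1$, and so $-I(f)\ge y$. In either case, Lemma 2 yields

$$\frac{dy}{ds}\le-\frac{2\rho k^2}Ae^{y/k},\qquad\text{that is,}\qquad\frac d{ds}e^{-y/k}\ge\frac{2\rho k}A .$$

Both functions therefore have norm at most $1$ at $s_0=A/(2\rho k)$.

Split a time interval of length $s\ge2s_0$ into two end pieces of length $s_0$ and a middle piece. By Lemma 1, the evolution over the middle piece has norm at most $e^{-\rho\lambda_S(s-2s_0)}$. Cauchy–Schwarz gives (9). For $s<2s_0$, (9) is trivial.

Since $\lambda_S\ge k/2$, (9) bounds the mean time to the next loss by $(A+2)N/(\rho k)$ generations. Every loss lowers $k$, so

$$\mathbb E\,T\le(A+2)\rho^{-1}N\ln d .\tag{11}$$

Alternatively, (8) shows that the number of strategies falls below $\lceil2m\ln N\rceil$ within mean time $CN$, and (11) applies from then on. The two bounds together give (10). ∎

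We now turn to examples that show how close selection can come to these bounds.

*An advantage of rarity* attains the square roots up to a logarithm. The two mechanisms below are classical: the first is the analogue of symmetric overdominance [15], and the second is the storage effect [16]. We include the short argument for completeness.

**Proposition.** *Let a single population start with $2\le k\le N$ strategies, each used by at least $\lfloor N/k\rfloor$ individuals. Fix $t\ge1$. The probability that any strategy is lost by time $t$ is at most $3Nt\exp[-vN/(128k^2)]$ in each of the following cases.*

*(a) The local update is applied to the matrix game $\pi_i=1-x_i$, and $v=w$.*

*(b) The Moran process has a payoff vector that cycles through $\{0,1\}^k$, spending equal times at each point, with a sufficiently short period. Here $\gamma=0$ and $v=w^2$.*

Thus of order $\sqrt{vN/\ln(Nt)}$ strategies can survive until time $t$.

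*Proof.* In (a), the drift of $n_i$ is $wn_i(\sum_jx_j^2-x_i)$.

In (b), the law at time $t$ converges, as the period tends to zero, to that of the chain with averaged rates. It suffices to prove the bound for that chain with prefactor $2$. In the average, the $\varphi_j$ are independent and uniform on $\{1-w,1\}$. Conditioning on all fitnesses but $\varphi_j$ shows that

$$u_j:=\mathbb E\big[(\varphi_j-\mathbb E\varphi_j)/\bar\varphi\big]\in[-w^2x_j,\,-w^2x_j/4].$$

The drift of $n_i$ is then $n_i(u_i-\sum_jx_ju_j)\ge w^2n_i(\frac14\sum_jx_j^2-x_i)$.

In both cases $\sum_jx_j^2\ge1/k$. While $n_i\le b=\lfloor N/(8k)\rfloor$, the drift is at least $vn_i/(8k)$ and the birth rate is at most $2n_i$. Hence $e^{-vn_i/(16k)}$ is a supermartingale in this range. An excursion from $b$ reaches $0$ before $b+1$ with probability at most $2e^{-vN/(128k^2)}$. Each jump starts at most one such excursion, and the mean number of jumps by time $t$ is at most $Nt$. ∎

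*Erasure by extinction* shows that the double logarithm in (10) cannot be removed. Incompressible selection cannot gather up a distribution that drift has spread out. An extinction can, because states that lose the same strategy at different times may merge. One lost strategy can erase of order $\ln N$ bits, much as heat pays for erasure in Landauer's principle. The construction borrows from reversible computation the device of raising and then lowering a flag [17].

**Theorem 3.** *For every $0<w\le1$ there are $c,D_0>0$ with the following property. If $D=\min\{d,\ln N\}\ge D_0$, there are a two-population asymmetric conflict with at most $d$ strategies and an initial state for which the local update satisfies*

$$T\ge cN\ln D\qquad\text{and}\qquad K(cN)\ge cD$$

*with probability at least $1/2$. The payoffs lie in $[0,1]$. They depend on time and, nonlinearly, on the state of the other population.*

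Together with (10), this shows that the largest mean fixation time in this class of conflicts has order $N\ln\min\{d,\ln N\}$. With no restriction on $d$, it has order $N\ln\ln N$. The factor $\ln t$ in (5) is also necessary when $t$ is of order $N$.

*Proof.* Let $k_0$ be a large constant and $\delta$ a small one, and put $k_1=\lfloor\delta D\rfloor$. We choose $D_0$ last, so $N$ is as large as needed.

The game runs through phases $k=k_1,k_1-1,\dots,k_0$. In phase $k$, population X has strategies $0,\dots,k$. Population Y has two strategies, with frequencies $y_0,y_1$ and payoffs $\pi_0',\pi_1'$. Use the coordinates

$$\xi_i=\ln(kx_i/x_0)\quad(1\le i\le k),\qquad\eta=\ln(y_1/y_0).$$

Each phase will begin with

$$|\xi|^2\le k/2,\qquad|\eta|\le1/10,\tag{12}$$

where $|\cdot|$ is the Euclidean norm. Choose the initial state accordingly. Payoffs that are not specified below, or whose formulas involve an undefined coordinate, equal $1/2$.

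*(i) Steering.* A *step* lasts $h=(\ln N)^2$ generations. The step $\xi\leftarrow\xi+F$, where $F$ is a function of the state of Y, uses $\pi_i=\frac12+F_i/(wh)$. The step $\eta\leftarrow\eta+G$, where $G$ is a function of the state of X, uses $\pi_1'=\frac12+G/(wh)$. Payoffs are truncated to $[0,1]$. An *operation* is a sequence of steps lasting at most $N^{1/5}$ generations in total.

The count $n_i$ has drift $wn_i(\pi_i-\bar\pi)$ and jump rate at most $n_i$. Stop it if it falls below $N^{9/10}$. During an operation, the process $\ln n_i-\int w(\pi_i-\bar\pi)\,dt$ then has total drift and predictable quadratic variation $O(N^{-7/10})$. By Doob's inequality, it moves by more than $N^{-1/4}$ with probability $O(N^{-1/5})$. The same holds in Y.

There will be at most $(\ln N)^2$ operations and at most $\ln N$ strategies. With probability $1-o(1)$, the integrated equations

$$\dot\xi_i=w(\pi_i-\pi_0),\qquad\dot\eta=w(\pi_1'-\pi_0')\tag{13}$$

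therefore hold within $4N^{-1/4}$ on every subinterval of every operation, as long as the counts concerned exceed $N^{9/10}$.

In the operations below, (13) keeps all coordinates $O(\sqrt k)=O(\sqrt{\ln N})$. The counts then remain $N^{1-o(1)}$, so neither stopping nor truncation occurs. The only exception is the strategy deliberately eliminated in (iv), whose frequency stays below $1/2$.

*(ii) Rotation.* For $i\ne j$ and $|a|\le1$, the four steps

$$\eta\leftarrow\eta+\xi_j,\qquad\xi_i\leftarrow\xi_i+a\eta,\qquad\eta\leftarrow\eta-\xi_j,\qquad\xi_i\leftarrow\xi_i-a\eta$$

add $a\xi_j$ to $\xi_i$ and restore $\eta$. Three such shears, with coefficients $-\tan(\phi/2)$, $\sin\phi$, and $-\tan(\phi/2)$, rotate a coordinate plane by any angle $|\phi|\le\pi/2$. Every $R\in SO(k)$ is a product of at most $k^2$ such rotations. Each is executed with error $O(\sqrt kN^{-1/4})$, and these errors only add because rotations are isometries. One operation thus maps $(\xi,\eta)$ to $(R\xi,\eta)$ with error at most $1/k$.

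Choose $R$ uniformly at random, independently of everything else. Then $R\xi$ has the law of $|\xi|Z/|Z|$, where $Z$ is a standard Gaussian vector. By the fourth-moment Chebyshev inequality, $|Z|^2\ge k/4$ and $\sum_ie^{20|Z_i|}\le Ck$ except with probability $O(k^{-2})$. If $|\xi|^2\le k$, the operation therefore ends with

$$\sum_ie^{10|\xi_i|}\le Ck,\tag{14}$$

except with that probability.

*(iii) Waiting.* Starting from (14) and $|\eta|\le1$, let both populations drift neutrally for $Nk^{-3/2}$ generations. Stop if any coordinate moves by $1$. Until then, (14) holds with a larger constant. Consequently $x_0\ge c$ and $1/x_i\le Cke^{|\xi_i|}\le Ck^{11/10}$.

Per unit of $s=t/N$, the drift and quadratic variation of $\ln n_i$ are $O(1/x_i)$. The drift of $|\xi|^2$ is thus

$$O\Big(k\sum_i(1+|\xi_i|)e^{|\xi_i|}\Big)=O(k^2).$$

A unit change of $n_i$ changes $|\xi|^2$ by $O((1+|\xi_i|)/n_i)$ for $i\ge1$, and by $O(k/n_0)$ for $i=0$. Each jump changes only two counts. The quadratic variation of $|\xi|^2$ therefore grows at rate

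$$O\Big(\sum_{i\ge1}(1+|\xi_i|)^2/x_i+k^2/x_0\Big)=O(k^2).$$

Over the whole interval, drift and quadratic variation are $O(k^{-2/5})$ for $\xi_i$, $O(k^{-3/2})$ for $\eta$, and $O(\sqrt k)$ for $|\xi|^2$. All jumps have size at most $N^{-1+o(1)}$.

We use Freedman's inequality [18]. A martingale starting at $0$, with jumps at most $B$ in size and predictable quadratic variation at most $V$, ever exceeds $z$ with probability at most $\exp[-z^2/(2V+2Bz)]$. It follows that, except with probability $O(k^{-2})$, no stopping occurs, $\eta$ moves by at most $k^{-2/3}$, and $|\xi|^2$ grows by $O(\sqrt k)$.

A *round* consists of a fresh random rotation followed by such an interval. It raises $|\xi|^2$ by at most $C_1\sqrt k$, for an absolute constant $C_1\ge1$, and changes $\eta$ by at most $2k^{-2/3}$. Starting from (12), perform $\lfloor\sqrt k/(2C_1)\rfloor$ rounds. They last at least $cN/k$ generations. Except with probability $O(k^{-3/2})$, every round ends with $|\xi|^2\le k$ and $|\eta|\le1/5$. The last one also ends with $x_k/x_0\le Ck^{-9/10}\le1/5$, by (14).

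*(iv) Erasure.* Write $\xi'=(\xi_1,\dots,\xi_{k-1})$. Tile $\mathbb R^{k-1}$ by cubes of side $1/10$, with a uniform random shift. By comparing volumes, at most $C^k$ cubes meet the ball of radius $\sqrt k$. This is at most $N^{1/20}$ if $\delta$ is small. Except with probability $O(kN^{-1/5})$, the point $\xi'$ is at distance at least $N^{-1/5}$ from the boundary of its cube. By (13), it then stays in that cube until it is deliberately moved.

Go through these cubes in a fixed order. For a cube $Q$ with centre $z_Q$, perform five steps:

1. $\eta\leftarrow\eta+\mathbf 1\{n_k>0,\ \xi'\in Q\}$.
2. $\xi'\leftarrow\xi'-z_Q\mathbf 1\{\eta>1/2\}$.
3. $\eta\leftarrow\eta+\mathbf 1\{n_k=0\}$.
4. While $\eta>1/2$, give strategy $k$ payoff $0$ and all other strategies of X payoff $1$.
5. $\eta\leftarrow\eta-\mathbf 1\{n_k=0\}$.

In every step, the payoffs of each population depend only on the other population.

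Until the cube containing $\xi'$ is reached, all payoffs are equal. At that cube, step 1 raises $\eta$ by $1$. Step 2 brings every coordinate of $\xi'$ within $1/20+o(1)$ of zero, and step 3 does nothing.

Step 4 begins with $x_k\le1/4$. During it, $n_k$ is a birth-death chain with birth-to-death ratio $(1-w)/(1+w)$. It reaches $N/2$ with probability at most $e^{-cN}$. Until then its drift is at most $-wn_k/2$. Strategy $k$ therefore survives the step with probability at most $e^{-cN}+Ne^{-wh/2}$. Once it is extinct, step 5 restores $\eta$.

For each later cube, steps 1, 2, and 4 have no effect, while steps 3 and 5 cancel.

End the operation with $\xi_1\leftarrow\xi_1+\eta$, followed by $\eta\leftarrow\eta-\xi_1$. Now $|\eta|\le1/20+o(1)$, and $|\xi_i|\le1/4+o(1)$ for all $i<k$. Replacing $k$ by $k-1$ shifts each $\xi_i$ by $O(1/k)$. Hence (12) holds for the next phase.

The total failure probability is $\sum_{k\ge k_0}O(k^{-3/2})+o(1)\le1/2$. The rotations and shifts are chosen independently of the populations. Some deterministic choice of them therefore has failure probability at most $1/2$, and this choice defines the game. On success,

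$$T\ge\sum_{k=k_0}^{k_1}cN/k\ge c'N\ln D .$$

The phases with $k\ge k_1/2$ alone last at least $c'N$ generations, so $K(c'N)\ge k_1/2$. ∎

*In conclusion,* the diversity that selection can sustain in finite populations is limited by the rate at which it contracts phase space. For well-mixed populations of equal size without mutation, and under assumption (2), keeping $k\ge2m$ strategies beyond a time of order $(N/k)\ln(emN/k)$ requires a contraction rate of order at least $k^2/N$.

This extends the contrast observed in the Battle of the Sexes [4] to all asymmetric conflicts. The Moran process divides by the mean fitness, and thereby contracts volume at a rate given, to leading order, by the variance of relative fitness. Pairwise comparison does not contract it at all. Under the local update, the mean fixation time is then at most of order $N\ln\ln N$, compared with order $N$ for neutral drift.

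Our examples for the orders $w\sqrt N$ and $N\ln\ln N$ use payoffs that change in time. Whether a constant pair of payoff matrices can attain them remains open.

---

[1] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

[2] S. Allesina and J. M. Levine, Proc. Natl. Acad. Sci. USA **108**, 5638 (2011).

[3] J. F. C. Kingman, Stochastic Process. Appl. **13**, 235 (1982).

[4] A. Traulsen, J. C. Claussen, and C. Hauert, Phys. Rev. Lett. **95**, 238701 (2005).

[5] M. A. Nowak, A. Sasaki, C. Taylor, and D. Fudenberg, Nature **428**, 646 (2004).

[6] A. Traulsen, J. C. Claussen, and C. Hauert, Phys. Rev. E **74**, 011901 (2006).

[7] J. C. Claussen, Eur. Phys. J. B **60**, 391 (2007).

[8] T. Reichenbach, M. Mobilia, and E. Frey, Phys. Rev. E **74**, 051907 (2006); A. Dobrinevski and E. Frey, Phys. Rev. E **85**, 051903 (2012); J. Knebel, T. Krüger, M. F. Weber, and E. Frey, Phys. Rev. Lett. **110**, 168106 (2013).

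[9] C. Xue and N. Goldenfeld, Phys. Rev. Lett. **119**, 268101 (2017). See also M. T. Pearce, A. Agarwala, and D. S. Fisher, Proc. Natl. Acad. Sci. USA **117**, 14572 (2020).

[10] J. Czyzowicz, L. Gąsieniec, A. Kosowski, E. Kranakis, P. G. Spirakis, and P. Uznański, arXiv:1503.09168, Theorem 2.1.

[11] I. Eshel and E. Akin, J. Math. Biol. **18**, 123 (1983); J. Hofbauer, J. Math. Biol. **34**, 675 (1996). For imitation rules, see J. Hofbauer and K. H. Schlag, J. Evol. Econ. **10**, 523 (2000).

[12] H. Berestycki, F. Hamel, and N. Nadirashvili, Commun. Math. Phys. **253**, 451 (2005); G. Iyer, A. Novikov, L. Ryzhik, and A. Zlatoš, SIAM J. Math. Anal. **42**, 2484 (2010).

[13] J. Nash, Amer. J. Math. **80**, 931 (1958).

[14] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities* (Cambridge University Press, 1952), Theorem 326.

[15] M. Kimura and J. F. Crow, Genetics **49**, 725 (1964).

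[16] P. L. Chesson and R. R. Warner, Am. Nat. **117**, 923 (1981).

[17] R. Landauer, IBM J. Res. Dev. **5**, 183 (1961); C. H. Bennett, IBM J. Res. Dev. **17**, 525 (1973).

[18] D. A. Freedman, Ann. Probab. **3**, 100 (1975). For continuous time, see S. van de Geer, Ann. Statist. **23**, 1779 (1995).
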